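# THE GLOBAL COMPLEXITY OF INVERSE QUADRATIC PROGRAMMING OVER SECOND-ORDER CONES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the inverse problem in which the Hessian, the linear term and the right-hand side of a convex quadratic program over $J$ second-order cones receive the least Euclidean correction that makes a given point optimal. A Slater-type condition is assumed, and the input is rational of length $L$. Let $k$ be the smaller of the numbers of distinct positive and distinct negative eigenvalues of the Hessian estimate, compressed to the orthogonal complement of the given point. Whether the global optimal value lies below a given threshold is decided exactly in time $L^{O(J+k)}$, which is polynomial for fixed $J$ and a positive semidefinite estimate. For an arbitrary estimate, the question is decided up to a relative error $\varepsilon$ in time $L^{O(J+\log^2(1/\varepsilon))}$. With an indefinite estimate, the exact problem is NP-hard already for one cone. Under the exponential time hypothesis, the exponent of an exact method must grow linearly in $J$ and in $k$, and the worst-case time for one cone, as a function of $L/\varepsilon$, is $2^{\Theta(\log^3(L/\varepsilon))}$. Both sides of the last bound come from Newman's nodes for the rational approximation of $|x|$.

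## 1. Introduction

A forward optimization problem starts from data and asks for a best decision. An inverse problem starts from a decision and from estimates of the data, and asks for the smallest correction of the estimates under which that decision is a best one.

The subject goes back to the work of Burton and Toint [7] on shortest paths. When only the objective is corrected, Ahuja and Orlin [1] obtained polynomial algorithms for linear models, and Iyengar and Kang [13] obtained convex formulations for conic models. Correcting the constraints as well destroys convexity. For linear programs one then has a mixed-integer formulation [8, Section 3.1.3]; see [6] for the complexity of related feasibility questions. Zhang, Zhang and Xiao [20] treated quadratic programs by a perturbation approach. Zhang, Zhang, Wu and Zhang [21] introduced the problem over second-order cones, smoothed its complementarity constraints, and computed KKT points of the smoothed problem by a Newton method. An augmented Lagrangian method for such constraints is studied in [15]. These methods are local. In this paper we ask what it costs to solve the problem of [21] globally.

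**1.1. Motivation.** In the facility location model of [21], a warehouse is moved when the optimal value of the inverse problem exceeds a threshold. A local method gives only an upper bound on that value, and the bound can be poor. For example, the problem
$$\min\{(u-T)^2+(v-1)^2 \mid u,v\ge0,\ uv=0\},\qquad T>1,$$
has strict local minimizers with values $1$ and $T^2$. The threshold question therefore needs a global method.

With many cones, difficulty is to be expected, since choosing the active constraints resembles sparse approximation [16]. The test problems of [21], however, have between one and eight cones. A second-order cone has rank two in every dimension, so complementarity over one cone offers few combinatorial choices. This distinguishes it from the semidefinite cone, for which even projection onto the complementarity set is NP-hard [11]. One may thus hope for a polynomial algorithm when the number of cones is fixed. We show that the answer depends on the spectrum of the Hessian estimate.

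**1.2. The problem description and paper organization.** Let $Q_{m+1}=\{(s_1;s_2)\in\mathbb R\times\mathbb R^m\mid \|s_2\|\le s_1\}$ and $Q=Q_{m_1+1}\times\cdots\times Q_{m_J+1}\subset\mathbb R^q$. The forward problem is
$$\min_{x\in\mathbb R^n}\ \tfrac12x^TGx+c^Tx\quad\text{s.t.}\quad Ax-b\in Q. \tag{1.1}$$
We assume throughout that the range of $A$ meets $\operatorname{int}Q$. This holds when $A$ has full row rank, as in the convergence theorems of [21], and it holds in the facility location model. Given $A$, a point $x_0$ and estimates $(G^0,c^0,b^0)\in\mathcal S^n\times\mathbb R^n\times\mathbb R^q$, the inverse problem is
$$\sigma^*=\inf\big\{\|G-G^0\|^2+\|c-c^0\|^2+\|b-b^0\|^2\ \big|\ G\succeq0,\ x_0\text{ solves (1.1)}\big\}. \tag{1.2}$$
We study the following task.

> **Problem $(\mathrm T_\varepsilon)$.** Given rational data, a rational $\tau>0$ and a rational $\varepsilon\in[0,1/2]$, either assert correctly that $\sigma^*\ge\tau$, or produce a feasible point of (1.2) with value less than $(1+\varepsilon)\tau$.

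Thus $(\mathrm T_0)$ decides exactly whether $\sigma^*<\tau$. Time is counted in bit operations, and $L$ is the length of the whole input. Points are described by real algebraic numbers, as explained in Section 3.

Let $P$ be the orthogonal projector onto $x_0^\perp$. The *index* $k$ of an instance is the smaller of the number of distinct positive eigenvalues and the number of distinct negative eigenvalues of $PG^0P$. It is at most the number of negative eigenvalues of $G^0$, so $k=0$ when $G^0\succeq0$. Our results are as follows.

- $(\mathrm T_0)$ is solvable in time $L^{O(J+k)}$ (Theorem 4.1).
- For $\varepsilon>0$ and every index, $(\mathrm T_\varepsilon)$ is solvable in time $L^{O(J+\log^2(1/\varepsilon))}$ (Theorem 5.1).
- If the index is unrestricted, $(\mathrm T_0)$ is NP-hard even for $J=1$ (Theorem 6.1).
- Under the exponential time hypothesis (ETH), the exponent for $(\mathrm T_0)$ must grow linearly in each of $J$ and $k$. Moreover, the time needed for $J=1$, as a function of $L/\varepsilon$, is $2^{\Theta(\log^3(L/\varepsilon))}$ (Theorem 6.2).

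The closest algorithmic results concern a fixed number of quadratic constraints, and are due to Barvinok [2], Grigoriev and Pasechnik [10] and Bienstock [5]. The algorithm of [10] would apply directly if $G$ were held fixed. It does not cover the constraint $G\succeq0$, whose order is unbounded. Our work consists in determining how many quadratic constraints this convex constraint is worth. We show that $O(k+1)$ of them suffice exactly and $O(\log^2(1/\varepsilon))$ approximately, and that the constraint can in turn simulate that many spheres.

Section 2 collects the tools. Section 3 eliminates the matrix variable. Sections 4 and 5 give the exact and the approximate method, and Section 6 proves the lower bounds.

We write $\mathcal S^n$ for the symmetric matrices of order $n$, $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the spectral norm. The projection of $X$ onto the positive semidefinite cone is $X_+$, and $\lambda_+=\max\{\lambda,0\}$. A semicolon stacks vectors, $\mathbf 1$ is the vector of ones, and $\log$ has base two. All constants hidden in $O(\cdot)$ are absolute.

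## 2. Preliminaries

**2.1. Background in real algebraic geometry and complexity.** A *system of width $\kappa$* has real unknowns and rational coefficients. It consists of any number of linear equations and at most $\kappa$ further equations, weak inequalities or strict inequalities of degree at most two.

**Lemma 2.1** ([10, Theorem 1.2]). *For a system of width $\kappa\ge1$ and length $L$, one can decide feasibility, and compute a real algebraic solution if one exists, in time $L^{O(\kappa)}$.*

The cited theorem samples every connected component of the real zero set of $p(q_1,\dots,q_\kappa)$, where the $q_i$ are quadratic polynomials in $n$ variables and $\deg p\le d$. It uses $(dn)^{O(\kappa)}$ arithmetic operations, and for integer data it increases bit lengths by a factor $(dn)^{O(\kappa)}$. To obtain Lemma 2.1, merge the linear equations into one sum of squares. Replace $q>0$ by $q=s^2,\ ss'=1$, and replace $q\ge0$ by $q=s^2$. Then let $p$ be the sum of the squares of its arguments.

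An inner product of two unknown vectors adds one to the width. The product of an unknown scalar and an unknown vector is also cheap, whatever the dimension.

**Lemma 2.2.** *For a scalar $t$ and vectors $y,z$, we have $z=ty$ if and only if there are scalars $\alpha,\beta$ with*
$$\alpha=\|y\|^2,\qquad \beta=y^Tz,\qquad \beta=t\alpha,\qquad \|z\|^2=t\beta .$$

*Proof.* Necessity is clear. Conversely, $\|z-ty\|^2=t\beta-2t\beta+t^2\alpha=0$. $\square$

We also use two standard facts about a rational symmetric matrix $X$. Its eigenvalues can be isolated, with their multiplicities, in polynomial time. The matrix $X_+$ can be approximated in time polynomial in the input length and the number of correct digits.

In 1-in-3-SAT, each clause has three literals and exactly one of them must be true. This problem is NP-complete [19]. ETH asserts that, for some constant $\vartheta'>0$, 3-SAT with $M$ variables cannot be solved in time $O(2^{\vartheta' M})$. The sparsification lemma [12] and the usual linear-size reduction give the following consequence.

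**Lemma 2.3.** *Under ETH there is $\vartheta_0>0$ such that 1-in-3-SAT with $M$ variables cannot be solved in time $O(2^{\vartheta_0M})$.*

**2.2. Basic results for a rank-one update.** Let $N\in\mathcal S^n$ and $X=N+yy^T$. For $\lambda$ outside the spectrum of $N$, put
$$F_y(\lambda)=y^T(\lambda I-N)^{-1}y,\qquad \chi_y(\lambda)=\begin{cases}1,&F_y(\lambda)>1,\\0,&\text{otherwise.}\end{cases}$$
Here $F_y$ is the secular function [9]. The next lemma is the finite-dimensional case of Krein's trace formula [14].

**Lemma 2.4.** *The function $\chi_y$ vanishes outside $[\lambda_{\min}(N),\lambda_{\max}(X)]$, and for every $h\in C^1(\mathbb R)$,*
$$\operatorname{Tr}h(X)-\operatorname{Tr}h(N)=\int_{\mathbb R}h'(\lambda)\chi_y(\lambda)\,d\lambda .$$

*Proof.* Count the negative eigenvalues of $\begin{pmatrix}\lambda I-N&y\\y^T&1\end{pmatrix}$ by each of its two Schur complements. This shows that the number of eigenvalues of $X$ greater than $\lambda$ exceeds the corresponding number for $N$ by $\chi_y(\lambda)$. The first assertion follows. Integration against $h'$ gives the second. $\square$

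Rational functions of $X$ can be updated by a short recurrence. Results of this kind appear in [3, 4].

**Lemma 2.5.** *Let $r=U/V$, where $U$ and $V(\lambda)=\sum_iV_i\lambda^i$ are polynomials of degree at most $d$, and $V$ has no real zero. Define $\beta_{ij}$ by*
$$U(s)V(t)-V(s)U(t)=(s-t)\sum_{0\le i,j<d}\beta_{ij}s^it^j .$$
*Then the equations*
$$z_{i+1}=Nz_i+(y^Tz_i)\,y\quad(0\le i<d),\qquad \sum_{i=0}^dV_iz_i=y \tag{2.1}$$
*have a unique solution, and*
$$\operatorname{Tr}r(X)-\operatorname{Tr}r(N)=\sum_{i,j}\beta_{ij}\,z_i^TN^jV(N)^{-1}y. \tag{2.2}$$

*Proof.* The equations say that $z_i=X^iV(X)^{-1}y$. Replacing each monomial $s^it^j$ by $X^iN^j$ in the definition of $\beta_{ij}$ gives
$$U(X)V(N)-V(X)U(N)=\sum_{i,j}\beta_{ij}X^iyy^TN^j .$$
Multiply by $V(X)^{-1}$ on the left and by $V(N)^{-1}$ on the right, and take traces. $\square$

**2.3. Newman's nodes.** For an integer $\nu\ge1$ let
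$$s_j=(1+1/\nu)^{-j},\qquad j=1,\dots,\nu^2. \tag{2.3}$$
These are rational versions of the nodes of Newman [17]. Part (ii) below is a form of his estimate.

**Lemma 2.6.** *The nodes (2.3) satisfy:*

(i) $e^{-\nu}\le s_j<1$;

(ii) $\displaystyle t\prod_j\frac{|t-s_j|}{t+s_j}\le2^{-\nu}$ *for $0\le t\le1$;*

(iii) $\displaystyle\prod_{l\ne j}\frac{s_j^2+s_l^2}{|s_j^2-s_l^2|}\le e^{5\nu}$ *for every $j$.*

*Proof.* The inequalities $2\le(1+1/\nu)^\nu\le e$ give (i) and $s_{\nu^2}\le2^{-\nu}$.

No factor of the product in (ii) exceeds one, so (ii) holds for $t\le s_{\nu^2}$. Otherwise $t=(1+1/\nu)^{-\theta}$ with $0\le\theta\le\nu^2$, and at least $\nu$ indices satisfy $|j-\theta|\le\nu$. For these indices $t/s_j\in[1/e,e]$, and the factor is at most $(e-1)/(e+1)<1/2$.

For (iii), let $a=\ln(1+1/\nu)\ge1/(2\nu)$. The factor with index $l$ equals $\coth(a|j-l|)$. Hence the natural logarithm of the product is at most
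$$2\sum_{i\ge1}\ln\coth(ai)\le\frac2a\int_0^\infty\ln\coth t\,dt=\frac{\pi^2}{4a}\le5\nu.\qquad\square$$

## 3. Problem reformulation

By our assumption on $A$, Slater's condition holds in (1.1) for every $b$. Thus, for $G\succeq0$, the KKT conditions characterize optimality. With $v=Ax_0-b$ and $v^0=Ax_0-b^0$, problem (1.2) becomes, as in [21],
$$\begin{aligned}\inf\ \ &\|G-G^0\|^2+\|c-c^0\|^2+\|v-v^0\|^2\\ \text{s.t. }\ &c+Gx_0=A^Tu,\quad G\succeq0,\quad (u,v)\in\Omega,\end{aligned} \tag{3.1}$$
where $\Omega=\{(u,v)\in Q\times Q\mid u^Tv=0\}$.

In [21] the matrix $G$ is removed by duality. We use a Schur complement instead, because it leads to an update of rank one. Define
$$N=-PG^0P,\qquad X(y)=N+yy^T,\qquad \Phi(y)=\|X(y)_+\|^2,$$
$$\Gamma(w)=\min\{\|ww^T+Z-G^0\|^2\mid Z\succeq0,\ Zx_0=0\}.$$

**Lemma 3.1.** *For $y=Pw$,*
$$\Gamma(w)=\|ww^T-G^0\|^2-\|X(y)\|^2+\Phi(y)\ \ge\ \Phi(y). \tag{3.2}$$
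*Moreover, $\sigma^*$ is the infimum over $w\in\mathbb R^n$ and $(u,v)\in\Omega$ of*
$$f(w,u,v)=\Gamma(w)+\|A^Tu-(x_0^Tw)w-c^0\|^2+\|v-v^0\|^2 .$$
*Each such triple gives a feasible point of (1.2) with value $f(w,u,v)$, namely*
$$G=ww^T+(-X(Pw))_+,\qquad c=A^Tu-(x_0^Tw)w,\qquad b=Ax_0-v. \tag{3.3}$$

*Proof.* Every $G\succeq0$ has the form $ww^T+Z$ with $Z\succeq0$ and $Zx_0=0$. Indeed, if $x_0^TGx_0=0$, then $Gx_0=0$ and we take $w=0$. Otherwise we take $w=Gx_0/\sqrt{x_0^TGx_0}$, and $Z\succeq0$ by the Cauchy–Schwarz inequality. Conversely, every matrix of this form is positive semidefinite and satisfies $Gx_0=(x_0^Tw)w$. Minimizing over $Z$ therefore turns (3.1) into the minimization of $f$.

The map $Y\mapsto PYP$ is an orthogonal projection of $\mathcal S^n$. It fixes $Z$ and sends $ww^T-G^0$ to $X(y)$. Hence
$$\|ww^T+Z-G^0\|^2=\big(\|ww^T-G^0\|^2-\|X(y)\|^2\big)+\|X(y)+Z\|^2,$$
and the bracket is nonnegative. Over $Z\succeq0$, the last term has minimum $\Phi(y)$, attained at $Z=(-X(y))_+$. This matrix annihilates $x_0$ because $X(y)$ does. $\square$

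Our methods return a real algebraic triple $(w,u,v)$. It describes the point (3.3), which can be evaluated to any precision by one projection onto the semidefinite cone.

**Lemma 3.2.** *The conditions*
$$(u,v)\in\Omega,\qquad y=Pw,\qquad f_1=f(w,u,v)-\Phi(y),\qquad f_2=\|X(y)\|^2 \tag{3.4}$$
*can be written in polynomial time, using auxiliary unknowns, as a system of width $O(J)$.*

*Proof.* Membership in $\Omega$ takes $4J$ inequalities and one equation. We have
$$\|X(y)\|^2=\|y\|^4+2y^TNy+\|N\|^2,\qquad \|ww^T-G^0\|^2=\|w\|^4-2w^TG^0w+\|G^0\|^2 .$$
Introduce unknowns for $\|y\|^2$, for $\|w\|^2$ and, by Lemma 2.2, for $(x_0^Tw)w$. By (3.2), the equations for $f_1$ and $f_2$ are then quadratic. $\square$

It remains to represent $\Phi$.

## 4. An exact method

The function $\Phi$ depends on all eigenvalues of $X(y)$ of one sign. By Lemma 2.4, it is enough to locate one point in each gap of the spectrum of $N$ on the corresponding half-line.

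Let $\Lambda$ be $(0,\infty)$ or $(-\infty,0)$, and let $(\alpha,\beta)$ be a connected component of $\Lambda\setminus\operatorname{spec}N$ with $\alpha>-\infty$. Call $\lambda$ *admissible* for this component if
$$\lambda=\beta<\infty,\qquad\text{or}\qquad \alpha<\lambda<\beta\ \text{ and }\ F_y(\lambda)\le1. \tag{4.1}$$

**Lemma 4.1.** *We have*
$$\int_\alpha^\beta2|t|\,\chi_y(t)\,dt=\inf\{|\lambda^2-\alpha^2|\mid\lambda\text{ is admissible}\}.$$

*Proof.* The function $F_y$ is continuous and nonincreasing on $(\alpha,\beta)$, and it tends to zero at infinity. So $\chi_y=1$ exactly on a subinterval $(\alpha,\lambda^*)$, where $\lambda^*\in[\alpha,\beta]$ is finite. The integral equals $|(\lambda^*)^2-\alpha^2|$, and no admissible number is less than $\lambda^*$. If $\lambda^*=\beta$, then $\lambda^*$ is admissible. Otherwise every number in $(\lambda^*,\beta)$ is admissible. Since $|\lambda^2-\alpha^2|$ increases on the component, the assertion follows. $\square$

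**Theorem 4.1.** *Problem $(\mathrm T_0)$ can be solved in time $L^{O(J+k)}$. In particular, it is polynomially solvable when $J$ is fixed and $G^0$ is positive semidefinite, or has a bounded number of negative eigenvalues.*

*Proof.* Choose the half-line $\Lambda$ so that it contains exactly $k$ distinct eigenvalues $\theta_1,\dots,\theta_k$ of $N$. Compute their multiplicities $n_i$ and rational isolating intervals. Put
$$I_\Lambda(y)=\int_\Lambda2|t|\,\chi_y(t)\,dt .$$
Apply Lemma 2.4 to $h(t)=t_+^2$ if $\Lambda=(0,\infty)$, and to $h(t)=(-t)_+^2$ otherwise. This gives
$$\Phi(y)=\begin{cases}\sum_in_i\theta_i^2+I_\Lambda(y),&\Lambda=(0,\infty),\\[2pt] \|X(y)\|^2-\sum_in_i\theta_i^2+I_\Lambda(y),&\Lambda=(-\infty,0).\end{cases} \tag{4.2}$$
A component that is unbounded below contributes nothing to $I_\Lambda(y)$, since $F_y\le0$ there.

For each of the at most $k+1$ other components, introduce an admissible number $\lambda$. Let $\widetilde\Phi$ be the right-hand side of (4.2), with $I_\Lambda(y)$ replaced by the sum of the terms $|\lambda^2-\alpha^2|$. By Lemma 4.1, $\Phi(y)$ is the infimum of $\widetilde\Phi$ over all admissible choices. Hence $\sigma^*<\tau$ if and only if (3.4), the conditions (4.1) and
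$$f_1+\widetilde\Phi<\tau \tag{4.3}$$
have a common solution. Every such solution satisfies $f(w,u,v)<\tau$.

We now count the width. Each $\theta_i$ is treated as an unknown. It is fixed by its isolating interval together with $Ne_i=\theta_ie_i$ and $\|e_i\|^2=1$, where $e_i$ is a new unknown vector. Enumerate the at most $2^k$ choices between the alternatives in (4.1). The second alternative is written as
$$\alpha<\lambda<\beta,\qquad \lambda z-Nz=y,\qquad y^Tz\le1,$$
with a new unknown vector $z$. By Lemma 2.2, each eigenvalue and each component adds $O(1)$ to the width. The sign of $\lambda^2-\alpha^2$ is determined by $\Lambda$, so (4.3) is one quadratic inequality.

We obtain at most $2^k$ systems of width $O(J+k)$ and length $L^{O(1)}$. Lemma 2.1 completes the proof. $\square$

## 5. A rational approximation approach

For a large index we replace $\lambda_+^2$ by a rational function. Two points need care. The negative eigenvalues of $X(y)$ are not bounded in terms of $\tau$, so the approximation must be valid on a half-line. Also, we control its error in total variation, so that Lemma 2.4 gives a bound independent of $n$.

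**Lemma 5.1.** *For rational $0<\eta\le1/2$ one can compute in polynomial time a function $r=U/V$ with rational coefficients and degrees $O(\log^2(1/\eta))$, such that $V$ has no real zero and*
$$\int_{-\infty}^1|r'(\lambda)-2\lambda_+|\,d\lambda\le\eta .$$

*Proof.* With the nodes (2.3), put
$$V_+(\lambda)=\prod_j\big(s_j(2-\lambda)+\lambda\big),\qquad V_-(\lambda)=(1-\lambda)\prod_j\big(s_j(2-\lambda)-\lambda\big),$$
and let $U=\lambda^2V_+^2$ and $V=V_+^2+V_-^2$. The zeros of $V_+$ are negative and those of $V_-$ are positive, so $V$ has no real zero.

For $\lambda\le1$ let $t=|\lambda|/(2-\lambda)\in[0,1]$ and $\beta(t)=\prod_j|t-s_j|/(t+s_j)$. If $0\le\lambda\le1$, then $\lambda\le2t$ and
$$|r(\lambda)-\lambda^2|\le\lambda^2V_-^2/V_+^2=\lambda^2(1-\lambda)^2\beta(t)^2\le4t^2\beta(t)^2 .$$
If $\lambda<0$, then $|\lambda|/(1-\lambda)\le2t$ and
$$0\le r(\lambda)\le\lambda^2V_+^2/V_-^2=\frac{\lambda^2}{(1-\lambda)^2}\,\beta(t)^2\le4t^2\beta(t)^2 .$$
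By Lemma 2.6(ii), $|r(\lambda)-\lambda_+^2|\le4^{1-\nu}$ on $(-\infty,1]$.

On each of $(-\infty,0]$ and $[0,1]$, the error is a rational function of degree $O(\nu^2)$. It therefore has $O(\nu^2)$ intervals of monotonicity, and its total variation is $O(\nu^24^{-\nu})$. This is at most $\eta$ for some $\nu=O(\log(1/\eta))$. $\square$

**Theorem 5.1.** *For $\varepsilon>0$ and any symmetric $G^0$, problem $(\mathrm T_\varepsilon)$ can be solved in time $L^{O(J+\log^2(1/\varepsilon))}$.*

*Proof.* Choose an integer power of two $\omega$ with $\tau<\omega^2\le4\tau$. If $f(w,u,v)<\tau$, then $\Phi(y)<\omega^2$ by (3.2), and hence $N\preceq X(y)\prec\omega I$. So we may report $\sigma^*\ge\tau$ unless $N\prec\omega I$. In the remaining case we impose the quadratic inequality
$$y^T(\omega I-N)^{-1}y\le1, \tag{5.1}$$
which is equivalent to $X(y)\preceq\omega I$.

Take $r$ from Lemma 5.1 with $\eta=\varepsilon/16$, and let $r_\omega(\lambda)=\omega^2r(\lambda/\omega)$. Compute a rational $\Phi_0$ with $|\Phi_0-\Phi(0)|\le\varepsilon\tau/4$, and define
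$$\widehat\Phi(y)=\Phi_0+\operatorname{Tr}r_\omega(X(y))-\operatorname{Tr}r_\omega(N).$$
Under (5.1), $\chi_y$ vanishes on $(\omega,\infty)$. Lemma 2.4, applied to $h(\lambda)=r_\omega(\lambda)-\lambda_+^2$, then gives
$$|\widehat\Phi(y)-\Phi(y)|\le\varepsilon\tau/4+\omega^2\varepsilon/16\le\varepsilon\tau/2 .$$

Consider the system formed by (3.4), (5.1) and
$$f_1+\widehat\Phi(y)<(1+\varepsilon/2)\tau .$$
It is feasible if $\sigma^*<\tau$, and each of its solutions has $f(w,u,v)<(1+\varepsilon)\tau$.

Express $\widehat\Phi$ by (2.1) and (2.2), applied to $r_\omega$. By Lemma 2.2, each step of the recurrence adds $O(1)$ to the width. The right-hand side of (2.2) is a single quadratic form with rational coefficients. The system thus has width $O(J+\log^2(1/\varepsilon))$ and length $L^{O(1)}$, and Lemma 2.1 applies. $\square$

*Remark 5.1.* The point $(G,c,u,v)=0$ is feasible in (3.1), so bisection on $\tau$ can be started. Given $\eta\in(0,1)$, it produces a point of value at most $(1+\varepsilon)\sigma^*+\eta$. The time bounds are those of Theorem 4.1 (for $\varepsilon=0$) and Theorem 5.1, with $L$ replaced by $L+\log(1/\eta)$.

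*Remark 5.2.* Both theorems remain true for the version of (3.1) in which $A$ is corrected too, with $\|v-v^0\|^2$ replaced by $\|A-A^0\|^2+\|Ax_0-v-b^0\|^2$. This version asks for the nearest data for which $x_0$ is a KKT point. Project $A-A^0$ orthogonally onto the subspace $\{ax_0^T+ud^T\mid a\in\mathbb R^q,\ d\in\mathbb R^n\}$. This preserves $Ax_0$ and $A^Tu$ and does not increase the cost. For corrections of that form, $Ax_0$, $A^Tu$ and $\|A-A^0\|^2$ involve $O(1)$ inner products and scalar-vector products. Hence Lemma 3.2 still holds, and the two proofs are unchanged.

## 6. Lower bounds

We first encode satisfiability by a subspace and a few spheres. Splitting the variables into groups is a standard device for bounds under ETH; see, for example, [18].

**Lemma 6.1.** *Consider an instance of 1-in-3-SAT with $M$ variables, and an integer $1\le\ell\le M$. Put*
$$m=2^{\lceil M/\ell\rceil},\qquad k=4\ell+1,\qquad \delta=(12000\,m^3)^{-2}.$$
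*In time $(Mm)^{O(1)}$ one can compute a splitting $\mathbb R^D=\mathbb R^{d_1}\times\cdots\times\mathbb R^{d_k}$, with $m\le D\le6\ell m$, and a rational orthogonal projector $B$ on $\mathbb R^D$ with the following properties.*

(i) *If the instance is satisfiable, some $z=(z_1;\dots;z_k)$ has $Bz=0$ and $\|z_i\|=1$ for all $i$.*

(ii) *Otherwise $\|Bz\|^2+\sum_i(\|z_i\|^2-1)^2\ge\delta$ for every $z$.*

*Proof.* After adding dummy variables, split the variables into $\ell$ groups, each with $m$ truth assignments. Let
$$\theta_j=2\arctan(j/m),\qquad a_j=(\cos\theta_j;\sin\theta_j),\qquad j=1,\dots,m.$$
The $a_j$ are rational unit vectors. For $i\ne j$ we have $1/m\le|\theta_i-\theta_j|\le\pi/2$, and so $|\sin(\theta_i-\theta_j)|>1/(2m)$.

Take a scalar unknown $\zeta$ and, for each group, unknowns $\xi\in\mathbb R^m$ and $\beta\in\mathbb R^2$. The *value* of a literal is the sum of the $\xi_j$ over those assignments $j$ of its group that make it true. Impose two kinds of linear equations: $\sum_j\xi_j=\zeta$ in each group, and the three values in each clause add up to $\zeta$.

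Map each solution linearly to a vector $z$ with $k$ blocks. One block is $\zeta$. Each group contributes the block $\beta$ and the three blocks
$$\big((a_1^Te)\xi_1;\dots;(a_m^Te)\xi_m;\ \beta^Te\big),\qquad e\in\{(1;0),\ (0;1),\ (\tfrac35;\tfrac45)\}.$$
Let $W$ be the image of this map, and let $B$ be the projector onto $W^\perp$. Here $D=1+\ell(3m+5)$.

Given a satisfying assignment, take $\zeta=1$. In a group with assignment $j$, let $\xi$ be the $j$-th coordinate vector and let $\beta$ be a unit vector orthogonal to $a_j$. This proves (i).

For (ii), suppose that the inequality fails at some $z$, and put $\delta_0=12\sqrt\delta=10^{-3}m^{-3}$. The projection of $z$ onto $W$ has all squared block norms within $4\sqrt\delta=\delta_0/3$ of one. Dividing by its block $\zeta$, we obtain a point of $W$ with $\zeta=1$ and all squared block norms within $\delta_0$ of one.

Fix a group and let
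$$E=\sum_j\xi_j^2a_ja_j^T+\beta\beta^T-I_2 .$$
Then $|e^TEe|\le\delta_0$ for the three vectors $e$. Hence $|E_{11}|,|E_{22}|\le\delta_0$ and $|E_{12}|\le25\delta_0/12$, so that $\|E\|_2\le4\delta_0$. With $\hat\beta=\beta/\|\beta\|$,
$$\sum_j\xi_j^2(a_j^T\hat\beta)^2=\hat\beta^TE\hat\beta+1-\|\beta\|^2\le5\delta_0 .$$
Since $|\sin(\theta_i-\theta_j)|\le|a_i^T\hat\beta|+|a_j^T\hat\beta|$, there is an index $j^*$ such that $|a_j^T\hat\beta|\ge1/(4m)$ for all $j\ne j^*$. It follows that
$$\sum_{j\ne j^*}|\xi_j|\le\sqrt{80m^3\delta_0}<\tfrac13 .$$
Give each group its assignment $j^*$. Because $\sum_j\xi_j=1$, the value of every literal differs from its truth value by less than $1/3$. So each clause has exactly one true literal, and the instance is satisfiable. $\square$

One cone supplies only one sphere. The others will come from the Hessian estimate, one for each pair of eigenvalues $\pm s_i$. Let $\nu=\lceil\sqrt k\,\rceil$, take the first $k$ nodes (2.3), and put
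$$S=\operatorname{diag}(s_1I_{d_1},\dots,s_kI_{d_k}),\qquad Y(z)=\operatorname{diag}(S,-S)+(z;z)(z;z)^T,$$
$$\mu_p(t)=\sum_{i=1}^k\frac{2p_it}{t^2+s_i^2}\qquad(p\in\mathbb R^k,\ t>0).$$

**Lemma 6.2.** *If $p_i=\|z_i\|^2$ for all $i$, then $\|Y(z)_+\|^2=\varphi(p)$, where*
$$\varphi(p)=\|S\|^2+2(\mathbf 1^Tp)^2+\frac2\pi\int_0^\infty\big(2\,\mathbf 1^Tp-t\arctan\mu_p(t)\big)\,dt. \tag{6.1}$$
*The function $\varphi$ is convex and coordinatewise nondecreasing on $\mathbb R^k_+$.*

*Proof.* For real $\lambda$,
$$\int_0^\infty\big(\lambda-t\arctan(\lambda/t)\big)\,dt=\int_0^\lambda\!\!\int_0^\infty\frac{s^2}{s^2+t^2}\,dt\,ds=\frac\pi4\,\lambda|\lambda| .$$
Let $\lambda_j$ be the eigenvalues of $Y=Y(z)$. As $\lambda_+^2=(\lambda^2+\lambda|\lambda|)/2$, we get
$$\|Y_+\|^2=\frac12\|Y\|^2+\frac2\pi\int_0^\infty\Big(\operatorname{Tr}Y-t\sum_j\arctan(\lambda_j/t)\Big)dt .$$
Here $\operatorname{Tr}Y=2\,\mathbf 1^Tp$ and $\|Y\|^2=2\|S\|^2+4(\mathbf 1^Tp)^2$. With $\mathrm i=\sqrt{-1}$, the determinant formula for a rank-one update gives
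$$\prod_j(t+\mathrm i\lambda_j)=\det(t^2I+S^2)\,\big(1+\mathrm i\,\mu_p(t)\big).$$
Thus $\sum_j\arctan(\lambda_j/t)$ and $\arctan\mu_p(t)$ agree modulo $2\pi$. Both are continuous in $t>0$ and tend to zero as $t\to\infty$, so they are equal. This proves (6.1).

For fixed $t$, the function $p\mapsto\mu_p(t)$ is linear and nonnegative on $\mathbb R^k_+$, and $\arctan$ is concave on $[0,\infty)$. Hence the integrand in (6.1) is convex. Its $i$-th partial derivative is at least $2-2t^2/(t^2+s_i^2)\ge0$. $\square$

The point of Lemma 6.2 is that convexity holds in the *squared* norms $p_i$. We now show that it is strict, with a modulus that decays only like $2^{-O(\sqrt k)}$.

**Lemma 6.3.** *The function $\varphi$ is differentiable at $\mathbf 1$. Its partial derivatives there are $O(k^{3/2})$ and can be approximated in polynomial time. Moreover, there is an absolute integer $C_0\ge1$ such that, with $\gamma=2^{-C_0\nu}$,*
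$$\varphi(p)\ge\varphi(\mathbf 1)+\nabla\varphi(\mathbf 1)^T(p-\mathbf 1)+\gamma\min\{\|p-\mathbf 1\|^2,\tfrac14\}\qquad(p\in\mathbb R^k_+). \tag{6.2}$$

*Proof.* Let $z_i$ be $\sqrt{p_i}$ times the first coordinate vector of its block, and let $y=(z;z)$. The function $Y\mapsto\|Y_+\|^2$ has gradient $2Y_+$. Hence $\partial_i\varphi(\mathbf 1)=2\,(y^{(i)})^TY_+y$, where $y^{(i)}$ retains the two copies of $z_i$ and is zero elsewhere. At $p=\mathbf 1$ the matrix $Y$ is rational, $\|y\|^2=2k$ and $\|Y\|_2\le2k+1$. This gives the first two assertions.

Next we prove that
$$\int_{s_k}^2\mu_h(t)^2\,dt\ge2^{-O(\nu)}\|h\|^2\qquad(h\in\mathbb R^k). \tag{6.3}$$
Let $\|h\|=1$ and $x_i=s_i^2$. Write
$$H(x)=\sum_i\frac{h_i}{x+x_i}=\frac{U(x)}{\prod_l(x+x_l)},\qquad \deg U<k .$$
Then $h_i=U(-x_i)/\prod_{l\ne i}(x_l-x_i)$. Express $U(-x_i)$ by Lagrange interpolation at $x_1,\dots,x_k$. With $\pi_i=\prod_{l\ne i}(x_i+x_l)/|x_i-x_l|$, this yields
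$$|h_i|\le\sum_j\frac{4x_ix_j}{x_i+x_j}\,\pi_i\pi_j\,|H(x_j)|\le2e^{10\nu}\sum_j|\mu_h(s_j)| .$$
The last step uses Lemma 2.6(iii) and $\mu_h(s_j)=2s_jH(x_j)$. Therefore some $j$ satisfies
$$|\mu_h(s_j)|\ge a:=e^{-10\nu}/(2k^{3/2}).$$
By Lemma 2.6(i), $|\mu_h'|\le2\sqrt k\,e^{2\nu}$. So $|\mu_h|\ge a/2$ on an interval of length $ae^{-2\nu}/(4\sqrt k)$ starting at $s_j$. As $k\le\nu^2$, this proves (6.3).

For $p\in[\frac12,\frac32]^k$ and $t\in[s_k,2]$ we have $e^{-\nu}/5\le\mu_p(t)\le3ke^\nu$. On this range, the second derivative of $\mu\mapsto-t\arctan\mu$, which is $2t\mu/(1+\mu^2)^2$, is at least some $2a'$ with $a'\ge2^{-O(\nu)}$. For these $t$, the integrand of (6.1) therefore remains convex on the box after $a'\mu_p(t)^2$ is subtracted. For all other $t$ it is convex by Lemma 6.2.

By (6.3), $\varphi(p)-\gamma\|p\|^2$ is convex on the box when $C_0$ is large enough. This gives (6.2) for $\|p-\mathbf 1\|\le1/2$. The difference between $\varphi$ and its tangent plane at $\mathbf 1$ is nondecreasing along rays from $\mathbf 1$, which gives the remaining case. $\square$

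**Proposition 6.1.** *From the output of Lemma 6.1 one can construct, in time $(Mm)^{O(1)}$, an instance of (1.2) with $J=1$ and index $k$, together with rationals $\tau>0$ and $\varepsilon\in(0,1/2]$, such that:*

(i) *$A$ has full row rank, $v^0\in Q$, and $\log(1/\varepsilon)=O(\sqrt k+\log D)$;*

(ii) *$\sigma^*<\tau$ if the formula is satisfiable, and $\sigma^*\ge(1+\varepsilon)\tau$ otherwise.*

*Proof.* **Step 1: the instance.** Put
$$\psi(p)=4\,\mathbf 1^Tp+\varphi(p),\qquad \eta=\gamma\delta/3,\qquad R=C_1D^3/\eta,$$
where $C_1$ is a sufficiently large absolute integer. By Lemmas 6.2 and 6.3, $4\le\partial_i\psi(\mathbf 1)=O(k^{3/2})$. Also $\psi(\mathbf 1)\le4k+2D+4k^2\le10D^2$.

Compute a positive rational vector $\rho$, with rational norm $\bar t=\|\rho\|$, such that
$$|\rho_i^2-\partial_i\psi(\mathbf 1)|\le\eta/(8D^2),\qquad i=1,\dots,k. \tag{6.4}$$
This can be done in polynomial time, since stereographic projection approximates any unit vector by a rational unit vector. Note that $1\le\bar t=O(D^2)$.

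Let $Q=Q_{D+1}$ and $n=3D+2$. Write each $u\in\mathbb R^{D+1}$ as $u=(t;\rho_1z_1;\dots;\rho_kz_k)$, and define the affine map
$$\hat w(u)=\big(1;\ z;\ z;\ Bz;\ R(t-\bar t)\big)\in\mathbb R^n .$$
Define $A$ and $c^0$ by the identity $A^Tu-c^0=R\,\hat w(u)$. The linear part of $\hat w$ is injective, so $A$ has full row rank. Finally let
$$x_0=(R;0),\qquad G^0=\operatorname{diag}(1,-S,S,O_{D+1}),\qquad v^0=(5D;0),\qquad b^0=Ax_0-v^0,$$
where $O_{D+1}$ is the zero matrix. The index of this instance is $k$.

For $w=(1;g)$, formula (3.2) reads $\Gamma(w)=2\|g\|^2+\Phi(Pw)$. The matrix $Y(z)$ is a principal submatrix of $X(P\hat w(u))$. The number $\|X_+\|$ is the distance from $X$ to the negative semidefinite cone, so it does not increase on passing to a principal submatrix. With $p_i=\|z_i\|^2$, it follows that
$$\Gamma(\hat w(u))\ge\psi(p)+2\|Bz\|^2+2R^2(t-\bar t)^2. \tag{6.5}$$
Equality holds if $Bz=0$ and $t=\bar t$.

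Put $\tau^*=\psi(\mathbf 1)+25D^2/2\le22.5D^2$. Compute a rational $\tau\in(\tau^*,\tau^*+\eta/2)$, and let $\varepsilon=\eta/(50D^2)$. Then $(1+\varepsilon)\tau\le\tau^*+\eta$, and (i) holds.

**Step 2: a satisfiable formula.** Take $z$ from Lemma 6.1(i), and let $t=\bar t$. Then $u=(\bar t;u')$ with $\|u'\|=\bar t$. Let
$$v=\tfrac{5D}2\,(1;-u'/\bar t),\qquad w=\hat w(u).$$
We have $(u,v)\in\Omega$, $\|v-v^0\|^2=25D^2/2$ and $(x_0^Tw)w=A^Tu-c^0$. Hence $f(w,u,v)=\tau^*<\tau$.

**Step 3: an unsatisfiable formula.** Suppose that $f(w,u,v)<\tau^*+\eta$ for some $w$ and some $(u,v)\in\Omega$. This value is less than $25D^2=\|v^0\|^2$, so $v\ne0$. An interior point of $Q$ has positive inner product with every nonzero point of $Q$. Therefore $u$ lies on the boundary of $Q$, that is,
$$\sum_i\rho_i^2p_i=t^2. \tag{6.6}$$

We next replace $w$ by $\hat w=\hat w(u)$. Since $f$ is even in $w$, we may assume that the first entry $w_1$ is nonnegative. The matrix $G$ in (3.3) satisfies $ww^T\preceq G$ and $\|G-G^0\|\le5D$. As $\|G^0\|_2=1$, we get $\|w\|^2\le6D$. The second term of $f$ gives $\|\hat w-w_1w\|\le5D/R$. Reading the first entry, we find $|w_1-1|\le|w_1^2-1|\le5D/R$. Hence
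$$\|\hat w-w\|=O(D^{3/2}/R),\qquad \|\hat w\hat w^T-ww^T\|=O(D^2/R).$$
By definition, $\sqrt{\Gamma(w)}$ is the distance from $G^0-ww^T$ to a fixed set, and it is at most $5D$. So $\Gamma(\hat w)\le\Gamma(w)+O(D^3/R)$. For large $C_1$ this gives
$$\Gamma(\hat w)+\|v-v^0\|^2<\tau^*+2\eta\le25D^2. \tag{6.7}$$

By (6.5) and (6.7), $|t-\bar t|\le4D/R$. For large $C_1$ it follows that $t>0$ and $|t^2-\bar t^2|\le\eta/2$. Since $u\ne0$, the vector $v$ also lies on the boundary of $Q$, and so $\|v-v^0\|^2\ge25D^2/2$. Now (6.5) and (6.7) yield
$$\psi(p)+2\|Bz\|^2<\psi(\mathbf 1)+2\eta. \tag{6.8}$$
In particular $\mathbf 1^Tp\le3D^2$, and thus $\sum_i|p_i-1|\le4D^2$. From (6.4) and (6.6),
$$\nabla\psi(\mathbf 1)^T(p-\mathbf 1)\ge t^2-\bar t^2-\eta/2\ge-\eta .$$
Inequality (6.2) holds for $\psi$ as well, since $\psi-\varphi$ is linear. Combining it with (6.8), we obtain
$$\gamma\min\{\|p-\mathbf 1\|^2,\tfrac14\}+2\|Bz\|^2<3\eta=\gamma\delta .$$
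As $\gamma\le1$ and $\delta\le1/4$, this contradicts Lemma 6.1(ii). Hence $\sigma^*\ge\tau^*+\eta\ge(1+\varepsilon)\tau$. $\square$

With one cone for each sphere, the Hessian is not needed and the gap can be made large.

**Proposition 6.2.** *Fix an integer $K\ge2$. From the output of Lemma 6.1 one can construct, in time $(Mm)^{O(1)}$, an instance of (1.2) with $J=k$ cones, $G^0=I$, $A$ of full row rank and $v^0\in Q$, such that $\sigma^*<1/K$ if the formula is satisfiable and $\sigma^*\ge1$ otherwise.*

*Proof.* Let $T=2kK$, $R=7kT/\delta$ and $T_\pm=T\pm1/(4T)$, so that $T_+^2-T_-^2=1$. Take $x_0=0$ and $G^0=I$. Write $u_i=(t_i;t_i';z_i)\in Q_{d_i+2}$, let $v_i^0=(1;-1;0)$, and define $A$ and $c^0$ by
$$A^Tu-c^0=\big(R(t-T_+\mathbf 1);\ R(t'-T_-\mathbf 1);\ RBz;\ z/T\big).$$
Then $A$ has full row rank.

For a satisfiable formula, take $z$ from Lemma 6.1(i), and let
$$G=I,\qquad u_i=(T_+;T_-;z_i),\qquad v_i=(T_+;-T_-;-z_i)/T,\qquad c=A^Tu .$$
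This point is feasible in (3.1), and its value is at most $3k/T^2<1/K$.

Conversely, consider a feasible point of value less than one. Since $\|v_i^0\|^2=2$, no $v_i$ vanishes, and hence $\|z_i\|^2=t_i^2-(t_i')^2$. The numbers $|t_i-T_+|$, $|t_i'-T_-|$ and $\|Bz\|$ are all less than $1/R$. So $|\|z_i\|^2-1|\le6T/R$, and
$$\|Bz\|^2+\sum_i(\|z_i\|^2-1)^2\le37kT^2/R^2<\delta .$$
By Lemma 6.1(ii), the formula is satisfiable. $\square$

We can now state the lower bounds. They hold for instances in which $A$ has full row rank and $x_0$ is feasible for the estimate $b^0$.

**Theorem 6.1.** *For a single second-order cone and an arbitrary symmetric $G^0$, deciding whether $\sigma^*<\tau$ is NP-hard. If the number of cones is unrestricted, approximating $\sigma^*$ within any constant factor is NP-hard, even for $G^0=I$.*

*Proof.* Take $\ell=M$ in Lemma 6.1. Then $m=2$, and the constructions in Propositions 6.1 and 6.2 take polynomial time. $\square$

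**Theorem 6.2.** *Assume ETH. There is $\vartheta>0$ with the following properties.*

(i) *For each sufficiently large fixed $k$, problem $(\mathrm T_0)$ with one cone and index at most $k$ cannot be solved in time $O(L^{\vartheta k})$.*

(ii) *For each sufficiently large fixed $J$, problem $(\mathrm T_{1/2})$ with at most $J$ cones and $G^0=I$ cannot be solved in time $O(L^{\vartheta J})$.*

(iii) *Problem $(\mathrm T_\varepsilon)$ with one cone, where $\varepsilon>0$ is part of the input, cannot be solved in time $O(2^{\vartheta\log^3(L/\varepsilon)})$.*

*Consequently, the worst-case time for one cone, as a function of $L/\varepsilon$, is $2^{\Theta(\log^3(L/\varepsilon))}$. In particular, there is no fully polynomial approximation scheme.*

*Proof.* For (i), take $\ell=\lfloor(k-1)/4\rfloor$, which is at least $k/8$ for large $k$. Proposition 6.1 gives an instance of index at most $k$. Its length and its construction time are at most $M^C2^{CM/\ell}$, for an absolute constant $C$. An algorithm running in time $O(L^{\vartheta k})$ would decide the formula in time
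$$O\big(M^C2^{CM/\ell}+M^{C\vartheta k}2^{8C\vartheta M}\big).$$
This contradicts Lemma 2.3 if $8C\vartheta<\vartheta_0$ and $C/\ell<\vartheta_0$.

The same argument proves (ii), using Proposition 6.2 with $K=2$ and $\tau=1/2$.

For (iii), take $\ell=\lceil M^{2/3}\rceil$. Then $\sqrt k$, $\log m$ and $\log D$ are all $O(M^{1/3})$. Proposition 6.1 produces, in time $2^{O(M^{1/3})}$, an instance with $\log(L/\varepsilon)\le C'M^{1/3}$ for an absolute constant $C'$. The supposed algorithm would decide the formula in time $2^{O(M^{1/3})}+O(2^{\vartheta C'^3M})$. This contradicts Lemma 2.3 when $\vartheta C'^3<\vartheta_0$.

Finally, for $J=1$, Theorem 5.1 gives the matching upper bound
$$L^{O(\log^2(1/\varepsilon))}\le2^{O(\log^3(L/\varepsilon))}.\qquad\square$$

## 7. Conclusion

The cost of solving the inverse problem (1.2) globally is governed by the number of cones and by the index of the Hessian estimate. If both are bounded, the threshold problem is polynomially solvable. If either one is unrestricted, it is NP-hard. At relative accuracy $\varepsilon$, the semidefinite constraint can be replaced by $O(\log^2(1/\varepsilon))$ quadratic constraints. For one cone, the resulting quasi-polynomial running time is optimal as a function of $L/\varepsilon$, under ETH and up to the constant in the exponent.

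Our methods rely on real algebraic computation, and we make no claim about their practical speed. We also leave open whether the exponent of $L$ must grow with $1/\varepsilon$ when $\varepsilon$ is fixed. A running time $2^{O(\log^3(1/\varepsilon))}L^{O(J)}$ would be consistent with Theorem 6.2.
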